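# Richness Characterizes Learnability in Representation Learning for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Ashtiani and Ben-David, an expert clusters a random sample, and a learner selects a representation under which a fixed algorithm reproduces the expert's clustering. We determine which classes of representations can be learned. A class of mappings into $\mathbb R^d$ is learnable with $k$-means if and only if one integer, its *richness dimension*, is finite. No uniqueness, boundedness or margin assumption is needed. For fixed $k$ and $d$, richness dimension $D$ gives sample complexity $\tilde O(D/\epsilon^{\max(d,2)})$, and the exponent is optimal. Any class that is learnable with some algorithm respecting well-separated groups is therefore learnable with $k$-means. This fails for $k$-median, $k$-center and single linkage. Under the original uniqueness assumption, we also characterize the learnable classes of kernels.

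## 1 Motivation

A clustering is useful only if it reflects what its user considers similar. Ashtiani and Ben-David [1] proposed to learn this from a demonstration. One fixes a *core* clustering algorithm and uses an expert-clustered sample to select a mapping from a class $\mathcal F$.

The approach is expressive because the core is *rich*: a suitable mapping makes it output any partition. For the same reason, $\mathcal F$ must be restricted. This leaves three questions.

- Which restrictions on $\mathcal F$ are necessary and sufficient for learning?
- Must we assume that the core's solution is unique and stable?
- Does the choice of core matter?

We show that a class is unlearnable with $k$-means exactly when it retains richness on arbitrarily large sets. Uniqueness is unnecessary in finite dimension, and the choice of core does matter.

## 2 Background

**Supervision in clustering.** The closest result is in [1]. For bounded mappings with $(\eta,\epsilon)$-unique $k$-means solutions, it shows that $\tilde O((k+\mathrm{Pdim}(\mathcal F)+\log(1/\delta))/\epsilon^2)$ samples suffice. That condition is only sufficient, and uniqueness depends on the data set. Work on same-cluster queries [2, 3] takes the representation as given. Groisman et al. [4] prove consistency of $k$-means along convergent sequences of learned metrics. We know of no earlier characterization of learnable classes of representations.

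**Properties of algorithms.** Richness is due to Kleinberg [5], and its version for $k$ clusters appears in [6]. There it is a desirable property of an algorithm. Here it measures the capacity of a class.

**Tools.** Optimal quantizers put no mass on Voronoi boundaries [7]. Bai et al. [8] use an exchange argument to show that few points lie near those boundaries, and apply this to exact algorithms. Our Lemma 1 is a variant of that fact. Lemma 2 adapts well-separated pair decompositions [9]. Lemma 3 is the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [10]. Learning from a cover goes back to Benedek and Itai [11].

## 3 The Model

Let $\mathcal F$ be a nonempty class of mappings from a domain $\mathcal U$ to $\mathbb R^d$, and let $k\ge2$. A *data set* $X$ is a finite list of instances from $\mathcal U$. Repeated instances count as different items. A *clustering* is a partition into at most $k$ parts. We write $C^f_X$ for the output of the core on $f(X)$.

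The $k$-means core minimizes the sum of squared distances to centroids, with any fixed rule for ties. If $f(X)$ has at most $k$ distinct points, it groups items by their image.

A *split* of a set $T$ is a partition into two nonempty sides $A,B$. For $\lambda\ge1$, it is *$\lambda$-separated* under $f$ if
$$\min_{x\in A,\,y\in B}\|f(x)-f(y)\|>\lambda\max\{\operatorname{diam}f(A),\operatorname{diam}f(B)\}.$$

**Definition 1 (Faithful core).** A core is *$\lambda$-faithful* if:

1. It keeps items with equal images together.
2. Whenever $X$ has a $\lambda$-separated split with both sides of size at least $|X|/4$, no output cluster meets both sides.

It is *faithful* if this holds for some $\lambda$.

The usual cores are 10-faithful. For $k$-means, $k$-median and $k$-center, every item goes to a nearest center. Let $r$ be the larger diameter of the two sides. Comparing with a solution that has one center on each side shows that each side has an item within $4r$ of an optimal center. Every item is then within $5r$ of its center, so clusters have diameter at most $10r$. Single linkage stops before it uses an edge between the sides. Condition 1 follows from (1) below for $k$-means, and is a tie-breaking convention for the others.

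## 4 Problem Formulation

For labelings $h,h':X\to[k]$, let $\operatorname{dist}(h,h')$ be the fraction of items on which they differ. The distance of [1] between clusterings is
$$\Delta_X(C,C')=2\min\operatorname{dist}(h,h'),$$
where $h$ and $h'$ range over the labelings of $C$ and $C'$.

**Definition 2 (PAC-ReCLAD [1]).** The learner receives $X$, a uniformly random subset $S$ of $\min(m,|X|)$ items, and the restriction to $S$ of a target clustering $C^*$. It outputs $\hat f\in\mathcal F$. The sample complexity $m_{\mathcal F}(\epsilon,\delta)$ is the least $m$ such that some learner, for every $X$ and $C^*$, achieves
$$\Delta_X(C^*,C^{\hat f}_X)\le\inf_{f\in\mathcal F}\Delta_X(C^*,C^f_X)+\epsilon$$
with probability at least $1-\delta$. The class is *learnable* with the given core if this is finite for all $\epsilon,\delta\in(0,1)$.

**Definition 3 (Richness dimension).** A finite set $T\subseteq\mathcal U$ is *$\lambda$-rich* if each of its splits is $\lambda$-separated under some $f\in\mathcal F$. Let $\mathrm{Rdim}_\lambda(\mathcal F)$ be the supremum of the sizes of such sets, and put $\mathrm{Rdim}=\mathrm{Rdim}_{10}$.

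This definition involves no clustering algorithm, data set or accuracy parameter. Singletons are rich, and so are subsets of rich sets. Three examples follow.

- Increasing maps $\mathbb R\to\mathbb R$ have infinite pseudo-dimension. Their richness dimension is 2, because the middle one of three points cannot be separated from the others.
- Embeddings of a metric space with distortion at most $L$ have $\mathrm{Rdim}_L\le2$. Among three points, the split that keeps the farthest pair together is never $L$-separated.
- Enumerate the finite subsets of $\mathbb N$ as $A_1,A_2,\dots$ and let $f_t=3^{-t}(1+\mathbf 1_{A_t})$. These bounded maps are pointwise ordered, so their pseudo-dimension is 1. Their richness dimension is infinite.

## 5 Results

**Theorem 1 (Characterization).** For every $k\ge2$ and every class $\mathcal F$ of mappings into $\mathbb R^d$, the following are equivalent.

- (a) $\mathcal F$ is learnable with $k$-means.
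- (b) $\mathcal F$ is learnable with some faithful core.
- (c) $\mathrm{Rdim}(\mathcal F)<\infty$.
- (d) $\mathrm{Rdim}_\lambda(\mathcal F)<\infty$ for some $\lambda\ge1$.
- (e) There is a bound on the size of sets $T$ such that every split of $T$ is the unique optimal 2-means clustering of $T$ under some $f\in\mathcal F$.

In particular, learnability does not depend on $k$. By the examples above, finite pseudo-dimension is neither necessary nor, without uniqueness, sufficient.

**Theorem 2 (Sample complexity).**

(i) If $\mathrm{Rdim}_\lambda(\mathcal F)=D<\infty$, then with $k$-means
$$m_{\mathcal F}(\epsilon,\delta)\le(2\lambda kd)^{O(d)}\,\frac{D\log^5(2D/\epsilon)}{\epsilon^{\max(d,2)}}+O\!\left(\frac{\log(2/\delta)}{\epsilon^2}\right).$$

(ii) If the core is $\lambda$-faithful and $\mathrm{Rdim}_\lambda(\mathcal F)\ge D\ge10k$, then for $\epsilon\le1/20$,
$$m_{\mathcal F}(\epsilon,1/4)\ge\frac{D}{3200\,k\epsilon^2}.$$

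(iii) For all $d,D\ge2$, some class with $\mathrm{Rdim}=D$ requires $m_{\mathcal F}(\epsilon,1/4)=\Omega_d(D/\epsilon^d)$ with 2-means, for all $\epsilon\le1/(440\sqrt d)$.

For fixed $k$ and $d\le2$, parts (i) and (ii) match up to logarithms for every class with $D\ge10k$. For larger $d$, part (iii) shows that the exponent in (i) cannot be improved.

**Theorem 3 (The core matters).** Some class of mappings into $\mathbb R^2$ has $\mathrm{Rdim}=2$ but is not learnable with 2-median, 2-center, or single linkage with two clusters.

The last theorem concerns mappings into the unit ball of a Hilbert space, that is, bounded kernels. Following [1], call $f$ *$(\eta,\epsilon)$-unique* on $X$ if its $k$-means optimum is unique, and every clustering whose average cost exceeds the optimum by less than $\eta$ is at $\Delta_X$-distance less than $\epsilon$ from it.

Call $\mathcal F$ *learnable under uniqueness* if the following holds for all $k,\eta,\epsilon,\delta$. With a sample size independent of $X$, some learner comes within $3\epsilon$ of the best $(\eta,\epsilon)$-unique mapping, with probability at least $1-\delta$.

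**Theorem 4 (Kernels).** A class of mappings into the unit ball of a Hilbert space is learnable under uniqueness if and only if the following holds for each $\eta>0$. There is a bound on the size of even-sized sets $T$ such that every bisection of $T$ is the $(\eta,1/100)$-unique 2-means solution on $T$ under some $f\in\mathcal F$.

Theorem 4 is proved in the appendix.

## 6 Proof

### 6.1 Plan of attack

The proof in [1] covers the mappings and uses uniqueness to pass to their clusterings. Without uniqueness, nearby mappings can have unrelated clusterings, so we cover the clusterings directly.

1. Show that most items lie well away from the boundaries of an optimal clustering.
2. Divide pairs of positions on opposite sides of a boundary into few types.
3. From many distant clusterings, extract many items that move independently between two positions each.
4. Observe that such items of a common type form a rich set.
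5. Learn from the resulting cover.

### 6.2 Optimal clusterings have a margin

For $0<\tau\le1$, define
$$K^\pm=\{y\in\mathbb R^d:\ \|y\|\le1/\tau,\ \ \pm y_1\ge\tau\max(1,\|y\|)\}.$$

**Lemma 1.** Let $h$ label a $k$-means clustering $C^f_X$. There are maps $g_{ij}=g_{ji}$ for $i\ne j$, each equal to $f$ followed by a similarity of $\mathbb R^d$, such that all but a $32k^2d^2\tau$ fraction of the items are *good*. An item $x$ with label $i$ is good if $g_{ij}(x)\in K^+$ for all $j>i$ and $g_{ij}(x)\in K^-$ for all $j<i$.

*Proof.* If $f(X)$ has more than $k$ distinct points, there are $k$ nonempty clusters with distinct centroids. Otherwise the same positive cost would be attained with fewer clusters, and splitting off an item would lower it. If $f(X)$ has at most $k$ distinct points, give the unused labels arbitrary new centers.

For $i<j$, choose a similarity sending center $i$ to $e_1$ and center $j$ to $-e_1$. This defines $g_{ij}$ and preserves optimality. Let $n=|X|$. For $x$ in cluster $C_i$, write $y=g_{ij}(x)$ and $v=y+e_1$. Each item is assigned to a nearest center, so $y_1\ge0$. Hence $\|v\|\ge\max(1,\|y\|)$.

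Take $E\subseteq C_i$ and put $u=\frac1n\sum_Ev$. Moving $E$ to cluster $j$ raises the cost by $4\sum_Ey_1$. Shifting center $j$ by $u$ then changes the cost by
$$-2n\|u\|^2+|C_j\cup E|\,\|u\|^2\le-n\|u\|^2.$$
Optimality therefore gives
$$\Big\|\frac1n\sum_Ev\Big\|^2\le\frac4n\sum_Ey_1.\tag{1}$$
Taking a singleton shows that $y_1>0$, so equal images are never separated.

Let $E_t=\{x\in C_i:y_1\le t\|v\|\}$ and $M_t=\frac1n\sum_{E_t}\|v\|$. Since $\|v\|\le\|v\|_1$, some coordinate $l$ and some sign satisfy $\frac1n\sum_{E_t}(\pm v_l)_+\ge M_t/(2d)$. Apply (1) to the items of $E_t$ with $\pm v_l>0$. This gives $M_t^2/(4d^2)\le4tM_t$, so $M_t\le16d^2t$.

At most $nM_\tau$ items of $C_i$ have $y_1<\tau\max(1,\|y\|)$. Since $E_1=C_i$, at most $n\tau M_1$ have $\|y\|>1/\tau$. Thus at most $32d^2\tau n$ items of $C_i$ fall outside $K^+$. The argument for $C_j$ and $K^-$ is symmetric. Sum over ordered pairs of labels. ∎

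### 6.3 Pairs across a boundary

**Lemma 2.** The pairs in $K^+\times K^-$ can be divided into
$$W\le2(60\lambda\sqrt d)^{2d}\,\tau^{1-d}\log_2(2/\tau)$$
types. Each type has a scale $\ell>\tau$ such that any two of its pairs $(p,q)$ and $(p',q')$ satisfy
$$\|p-q\|\ge\ell,\qquad\|p-p'\|\le\frac{\ell}{10\lambda},\qquad\|q-q'\|\le\frac\ell{10\lambda}.$$

*Proof.* Let $\ell$ be the power of two with $\ell\le\|p-q\|<2\ell$. Then $\tau<\ell\le2/\tau$, which leaves at most $2\log_2(2/\tau)$ values. Put $s=10\lambda\sqrt d$. The type records $\ell$ and the cells containing $p$ and $q$ in the grid of side $\ell/s$.

We have $\tau\|p\|\le p_1<2\ell$. So $p$ lies in $[0,2\ell]\times[-2\ell/\tau,2\ell/\tau]^{d-1}$, which meets at most $(6s)^d\tau^{1-d}$ cells. Given the cell of $p$, at most $(6s)^d$ cells can contain $q$. ∎

### 6.4 A counting lemma

Consider an alphabet of size $b\ge2$ with a symmetric, irreflexive relation called *conflict*. A *box* is a set $T$ of coordinates, with an unordered pair of conflicting letters for each coordinate. A family of words *shatters* the box if it realizes all $2^{|T|}$ choices of these letters.

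**Lemma 3 (after [10]).** Let $\mathcal W$ be a family of words of length $s$, any two of which conflict at some coordinate. If every shattered box has at most $V\ge1$ coordinates, then $\log_2|\mathcal W|\le2V\log_2^2(2sb^2)$.

*Proof.* Put $B=2sb^2$. We show by induction that $|\mathcal W|\ge B^r$ forces at least $2^r$ shattered boxes. For $r=0$, use the empty box.

For $r\ge1$, form at least $|\mathcal W|/4$ disjoint pairs of words. There are at most $sb^2/2$ choices of a coordinate and a conflicting pair of letters. So at least $B^{r-1}$ of the pairs conflict at the same coordinate $x$ through the same letters $a,a'$.

By induction, the words with $a$ at $x$ shatter at least $2^{r-1}$ boxes, and so do the words with $a'$ at $x$. None of these boxes uses $x$. The family $\mathcal W$ shatters all of them. For each box shattered by both subfamilies, it also shatters the extension by $(x,\{a,a'\})$. This gives $2^r$ boxes.

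There are at most $B^V$ boxes with at most $V$ coordinates. Hence $\lfloor\log_B|\mathcal W|\rfloor\le V\log_2B$, which proves the lemma. ∎

### 6.5 Covering numbers

Let $H_X$ be the set of all labelings of the $k$-means clusterings $C^f_X$, for $f\in\mathcal F$.

**Lemma 4.** Let $\mathrm{Rdim}_\lambda(\mathcal F)=D$ and $0<\epsilon\le1$. If $N$ members of $H_X$ have pairwise $\operatorname{dist}$ greater than $\epsilon$, then
$$\log N\le(2\lambda kd)^{O(d)}\,D\,\epsilon^{1-d}\log^3(2D/\epsilon).$$

*Proof.* Assume $N\ge2$ and set $\tau=\epsilon/(128k^2d^2)$. Choose a $\tau/(10\lambda)$-net inside each of $K^+$ and $K^-$, of size at most $Q=(30\lambda/\tau^2)^d$.

*Encoding.* Apply Lemma 1 to each of the $N$ labelings, and encode the labeling as a word indexed by $X$. The letter at a good item $x$ records its label $i$ and, for each $j\ne i$, the point $g_{ij}(x)$ rounded to the net on its side. Other items receive a blank. The alphabet has size $b\le1+kQ^{k-1}$. Two letters conflict if neither is blank and their labels differ.

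Each word has at most an $\epsilon/4$ fraction of blanks. Any two words therefore conflict on more than an $\epsilon/2$ fraction of $X$. A sample of $\lceil(4/\epsilon)\ln N\rceil$ independent items misses the conflicts of a given pair with probability at most $N^{-2}$. We can thus restrict the words to at most $(4/\epsilon)\log_2N$ coordinates, with every pair still in conflict.

*Shattered boxes have at most $k^2WD$ coordinates.* At a coordinate $x$ of a shattered box, the two letters have labels $i<j$. They record rounded values $p_x\in K^+$ and $q_x\in K^-$ of $g_{ij}(x)$. Group the coordinates by $(i,j)$ and by the type of $(p_x,q_x)$. Let $T$ be one group, and let $\ell$ be its scale.

Take any split $A,B$ of $T$. Some word uses the letters with label $i$ on $A$ and those with label $j$ on $B$. Its map $g=g_{ij}$ places each $x\in A$ within $\ell/(10\lambda)$ of $p_x$, and each $z\in B$ within $\ell/(10\lambda)$ of $q_z$. By Lemma 2, both $g(A)$ and $g(B)$ have diameter at most $3\ell/(10\lambda)$. For $x\in A$ and $z\in B$,
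$$\|g(x)-g(z)\|\ge\|p_x-q_x\|-\|q_x-q_z\|-\frac{2\ell}{10\lambda}\ge\frac{7\ell}{10}.$$
The split is thus $\lambda$-separated under $g$, and hence under the underlying $f\in\mathcal F$. In particular, the items of $T$ are distinct instances. They form a $\lambda$-rich set, so $|T|\le D$.

*Counting.* With $L=\log_2N$, Lemma 3 gives
$$L\le2k^2WD\log_2^2(8Lb^2/\epsilon).$$
Hence $L=O(k^2WD\log^2(kWDb/\epsilon))$. Substitute Lemma 2 and $\log b=O(kd\log(2\lambda kd/\epsilon))$. ∎

### 6.6 The learner: proof of Theorem 2(i)

Let $\epsilon_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(4/\epsilon)\rceil$. Let $H_j\subseteq H_X$ be a maximal set with pairwise distances greater than $\epsilon_j$. It is an $\epsilon_j$-cover of $H_X$. By Lemma 4,
$$\ln|H_j|\le\Lambda\epsilon_j^{1-d},\qquad\Lambda=(2\lambda kd)^{O(d)}D\log^3(2D/\epsilon).$$
Before seeing the sample, the learner fixes one mapping for each member of $H_J$. It returns the one whose clustering of $X$ is closest to $C^*$ on $S$. This is the TERM rule of [1], restricted to a cover.

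Fix a labeling $h^*$ of $C^*$ and put $e_h=\mathbf 1[h\ne h^*]$. For $h\in H_j$ with $j\ge1$, choose $h'\in H_{j-1}$ within $2\epsilon_j$ of $h$, and let $Z_{j,h}=e_h-e_{h'}$. For $h\in H_0$, let $Z_{0,h}=e_h$. Each $Z_{j,h}$ is bounded by 1 and has mean square at most $2\epsilon_j$ on $X$.

Bernstein's inequality also holds for sampling without replacement [12]. So the means of $Z_{j,h}$ on $S$ and on $X$ differ by at most $2\sqrt{\epsilon_jt/m}+2t/m$, except with probability $2e^{-t}$.

Take $t_j=\ln(2^{j+2}k!\,|H_j|/\delta)$ and apply a union bound over $j$, $h$ and the at most $k!$ choices of $h^*$. By telescoping, with probability at least $1-\delta$, the two means of every $e_h$ with $h\in H_J$ differ by at most
$$\sum_{j=0}^J\Big(2\sqrt{\epsilon_jt_j/m}+2t_j/m\Big).\tag{2}$$
With $\theta=k\ln k+\ln(2/\delta)$, we have
$$\sum_j\sqrt{\epsilon_jt_j}\le(J+1)\sqrt\Lambda\,\max(1,\epsilon_J^{1-d/2})+O(\sqrt\theta),$$
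$$\sum_jt_j\le(J+1)(\Lambda\epsilon_J^{1-d}+\theta+J+1).$$
Thus (2) is at most $\epsilon/8$ for some $m=O(8^dJ^2\Lambda\,\epsilon^{-\max(d,2)}+\theta\epsilon^{-2})$.

Minimizing over $h^*$ shows that $\Delta_S$ and $\Delta_X$ differ by at most $\epsilon/4$ throughout the cover. Empirical minimization loses at most $\epsilon/2$, and passing to the cover loses at most $2\epsilon_J\le\epsilon/2$. ∎

### 6.7 Richness obstructs every faithful core: proof of Theorem 2(ii)

Let $T$ be $\lambda$-rich with $|T|=D$. Let $X$ contain $R$ copies of each element of $T$. The core keeps copies together, so its outputs can be viewed as clusterings of $T$.

By Chebyshev's inequality, at least $2^{D-1}$ sets $A\subseteq T$ satisfy $D/4\le|A|\le3D/4$. By faithfulness, each is a union of clusters of some output $C^A$.

If $\Delta_X(C,C^A)\le1/5$, then $A$ differs in at most $D/10$ points from a union of clusters of $C$. For a fixed $C$, at most $2^{k+0.47D}$ sets have this property. Greedy selection therefore gives $N\ge2^{D/3}$ outputs $C_1,\dots,C_N$ with pairwise distances greater than $1/5$. Fix labelings $h_1,\dots,h_N$ of them.

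Choose $t\in[N]$ uniformly and put $\beta=20\epsilon$. Independently for each item $x$, let the target label $h^*(x)$ be $h_t(x)$ with probability $\beta$, and uniform otherwise. For large $R$, with probability at least $0.95$, each of the $k^D$ labelings $h$ that are constant on copies satisfies
$$\big|\operatorname{dist}(h^*,h)-(1-\beta)(1-1/k)-\beta\operatorname{dist}(h_t,h)\big|\le\epsilon/4.$$
On this event, a successful output $\hat C$ has $\Delta_X(C_t,\hat C)\le2\epsilon/\beta=1/10$. So the learner identifies $t$ with probability at least $0.7$.

Given $t$, the sampled labels are independent. The KL divergence of each from the uniform distribution is at most its $\chi^2$ divergence, which is $(k-1)\beta^2$. Fano's inequality gives
$$mk\beta^2\ge0.7\ln N-\ln2\ge D/8.\qquad∎$$

At $\epsilon=1/20$ one can take $R=1$, and the target is an output of the core. Unlearnability therefore needs neither repeated instances nor noise.

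### 6.8 Proof of Theorem 1

Theorem 2(i) gives (d)⇒(a). Since $k$-means is 10-faithful, (a)⇒(b). Theorem 2(ii) gives (b)⇒(d) and (a)⇒(c). Clearly (c)⇒(d).

Suppose (d) fails. For each $t$ there is a $\sqrt{2t}$-rich set of size $t$. A $\sqrt{2t}$-separated split with larger diameter $r$ has total cost at most $tr^2$. Every other 2-clustering has a cluster meeting both sides, and so costs more than $(\sqrt{2t}\,r)^2/2=tr^2$. Thus (e) fails.

Suppose (d) holds, and let $T$ be a set of size $t$ as in (e). By Lemma 4 with $k=2$, its $2^t-2$ nonconstant labelings are covered by a bounded number of balls of radius $1/10$. Each ball contains at most $2^{0.47t}$ labelings, so $t$ is bounded. ∎

### 6.9 Proofs of Theorem 2(iii) and Theorem 3

**Lemma 5.** Let $k=2$. Suppose that $X$ has $n$ items, consisting of $M$ *free* items and two fixed groups with at least $M$ items each. Suppose that every assignment of the free items to the groups is some $C^f_X$. Then $m_{\mathcal F}(\epsilon,1/4)>n/4$ for $\epsilon\le M/(5n)$.

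*Proof.* Take a uniformly random assignment as the target. Name the learner's clusters so as to minimize the errors on the fixed groups. If $m\le n/4$, each free item is unseen with probability at least $3/4$. The expected number of errors on free items is then at least $3M/8$.

A successful output has a naming with at most $M/10$ errors in total, and this must be the naming we chose. Success with probability $3/4$ would bound the expectation by $M/10+M/4<3M/8$. ∎

**The class.** Let $Z\subset\mathbb R^d$ be a set of *sites*, with each $z\in Z$ at distance $r(z)>0$ from the others. On the domain $Z\times[D]$, let $\mathcal F$ consist of all $f$ with $\|f(z,t)-z\|\le r(z)/4$.

For $D\ge2$, this class has $\mathrm{Rdim}=D$. The instances at one site form a rich set. Now take three instances not all at one site, and let $L$ be the largest distance between their sites. The corresponding two images are at least $L/2$ apart, and all three images are within $3L/2$ of each other. The split keeping that pair together is therefore never 10-separated.

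Below, $Z$ is a union of far-apart translates of the finite configurations described. Each data set uses one configuration, and only its free items are moved from their sites.

**2-means.** For an integer $q\ge2$, put $\sigma=1/(q\sqrt d)$ and $\gamma=\sigma/4$. The sites are two *anchors* $\pm e_1$ and the grid $\{0\}\times\{\sigma,2\sigma,\dots,q\sigma\}^{d-1}$. The $M=Dq^{d-1}$ instances on the grid are the free items. Each is moved by $\pm\gamma e_1$, with arbitrary signs. The fixed groups consist of $R=\lceil5M/\gamma\rceil$ copies of each anchor.

Centers at the anchors cost at most $2M$, whereas a cluster containing both anchors costs at least $2R$. So the optimum separates the anchors. Each free item is within distance 2 of both anchors, so each centroid is within $2M/R\le2\gamma/5$ of its anchor.

The squared distances from a free item to the anchors differ by $4\gamma$, so the distances differ by at least $\gamma$. Each free item therefore joins the anchor given by its sign.

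Here $10M/\gamma\le n\le11M/\gamma$. With $q=\lfloor1/(220\sqrt d\,\epsilon)\rfloor$, Lemma 5 gives $m_{\mathcal F}(\epsilon,1/4)>10\sqrt d\,Dq^d$. This proves Theorem 2(iii).

**2-median and 2-center.** Take $d=D=2$ and $q\ge4$, so that $M\ge8$. Now use $R=2M$ copies of each anchor. Add six items, at sites $(\pm1,\pm2)$ and $(\pm3,0)$, to the fixed groups on their respective sides.

For 2-median, centers at the anchors cost at most $2(M+6)<2R$. So different optimal centers serve the two anchors. Let $t$ be the larger distance from an anchor to its center. Compared with centers at the anchors, the anchor copies pay at least $Rt$ more, and the other items save at most $(M+6)t$. Hence $t=0$.

For 2-center, the anchors give radius 2. In any cover by two balls of radius at most 2, the ball containing $(-3,0)$ misses $(1,\pm2)$. The other ball must then be centered at $(1,0)$, so it misses $(-1,\pm2)$. This forces the first ball to be centered at $(-1,0)$.

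In both cases every free item joins the anchor given by its sign, and $n\le9M$.

**Single linkage.** The fixed groups are the columns $(\pm1,u/2)$ for $1\le u\le4M$. Place one free item at each site $(0,2t)$ for $1\le t\le M$, and move it by $\pm e_1/4$. The edges of length at most $3/4$ form exactly two components, determined by the signs. Here $n=9M$.

For each of these three cores, Lemma 5 applies at $\epsilon=1/45$ with arbitrarily large $n$. This proves Theorem 3. ∎

### 6.10 Classes of metrics

The authors of [1] also ask about general distance functions. Theorem 3 shows that finite richness dimension does not suffice for exact $k$-median. For doubling metrics, it does suffice for a constant-factor approximation.

By Assouad's theorem [13], for each $\kappa$ there are $d$ and $L$ such that every metric $\rho$ with doubling constant at most $\kappa$ has a map $f_\rho$ into $\mathbb R^d$ with
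$$\rho(x,y)\le\|f_\rho(x)-f_\rho(y)\|^2\le L\rho(x,y).$$
Define richness for a class of metrics by using $\rho$ in place of Euclidean distance.

**Corollary.** Let $\mathcal P$ be a class of metrics with doubling constant at most $\kappa$. Running $k$-means under $f_\rho$ gives a $2L$-approximation to $k$-median under $\rho$. With this clustering rule, $\mathcal P$ is learnable if and only if $\mathrm{Rdim}_\lambda(\mathcal P)<\infty$ for some $\lambda$.

*Proof.* The $k$-means cost of a cluster $C$ is $\frac1{2|C|}\sum_{x,y\in C}\|f_\rho(x)-f_\rho(y)\|^2$. This lies between $1/2$ and $L$ times $\min_c\sum_{x\in C}\rho(x,c)$, which gives the approximation.

Also, $L\lambda^2$-separation under $\rho$ implies $\lambda$-separation under $f_\rho$. Conversely, $\sqrt{L\lambda}$-separation under $f_\rho$ implies $\lambda$-separation under $\rho$. Now apply Theorem 1. ∎

## 7 Conclusions and Future Work

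In finite dimension, richness on arbitrarily large sets is the only obstruction to learning a representation for $k$-means. The same obstruction applies to every faithful core, so no such core makes more classes learnable. Three other standard cores make strictly fewer classes learnable.

Several questions remain.

- Our results are statistical. We do not construct the covers efficiently.
- The factor $\epsilon^{-d}$ is unavoidable in terms of $\mathrm{Rdim}$ alone. For parametric classes under uniqueness, the bound of [1] can be much smaller. A parameter giving the exact rate of every class for $d\ge3$ is still missing.
- Theorem 4 relies on Ramsey's theorem and is only qualitative.

## Appendix: Proof of Theorem 4

**Necessity.** Suppose that, for one $\eta$, the sets $T$ in the theorem have unbounded size $t$. Take $X=T$, $k=2$, $\epsilon=1/100$ and $\delta=1/4$. Let one side of the target be a uniformly random subset of size $t/2$.

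Once the sample and the learner's randomness are fixed, there are at most $2^m$ outputs. Each is within $3/100$ of the target for at most $2^{0.47t+1}$ of the $\binom t{t/2}$ subsets. Hence $m=\Omega(t)$.

**Sufficiency.** For $x,y\in\mathcal U$, define the $[-4,4]$-valued class
$$G_{x,y}=\{z\mapsto\langle f(z)-f(x),\,f(y)-f(x)\rangle:f\in\mathcal F\}.$$
A set is *$\gamma$-shattered* if there are levels $a_z$ such that every pattern of the conditions $g(z)\ge a_z+\gamma$ and $g(z)\le a_z-\gamma$ occurs.

*Step 1: for each $\gamma>0$, the sets $\gamma$-shattered by $G_{x,y}$ have size bounded uniformly in $x,y$.*

Suppose not, and pass to subsets whose levels differ by at most $\gamma$. We obtain arbitrarily large ordered sets $Y$ with the following property. For each $A\subseteq Y$ there are $f\in\mathcal F$ and $w$ with $\|w\|\le2$ such that
$$\langle f(z)-f(z'),w\rangle\ge\gamma\qquad(z\in A,\ z'\in Y\setminus A).\tag{3}$$

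Fix a large even $t$ and put $\zeta=\gamma^2/(64t)$. Call a subset $A$ of a $t$-set $T$ *realized* if there are $f\in\mathcal F$ and vectors $u,v$ in the unit ball with $\|u-v\|\ge\gamma/2$ such that
$$|\langle f(z),f(z')\rangle-\langle f_0(z),f_0(z')\rangle|\le\zeta\quad\text{for all distinct }z,z'\in T.$$
Here $f_0$ equals $u$ on $A$ and $v$ elsewhere. Use the order to identify subsets with patterns in $\{0,1\}^t$, and color each $t$-set by its set of realized patterns. By Ramsey's theorem, we may assume that all $t$-subsets of $Y$ have the same color.

Apply (3) to the alternating subset of $Y$, and write the images in order as $u_1,v_1,u_2,v_2,\dots$. For any prescribed $s$, Ramsey's theorem gives $2s$ indices on which each of
$$\langle u_i,u_j\rangle,\quad\langle u_i,v_j\rangle,\quad\langle v_i,u_j\rangle,\quad\langle v_i,v_j\rangle\qquad(i<j)$$
is constant up to $1/s$.

Let $u,v$ be the averages over the first $s$ indices, and $u',v'$ those over the last $s$. Expanding the squares gives $\|u-u'\|^2,\|v-v'\|^2=O(1/s)$. So the four constants are within $O(s^{-1/2})$ of the corresponding inner products of $u$ and $v$. Also $\|u-v\|\ge\gamma/2$ by (3).

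For large $s$, choosing $u_i$ or $v_i$ at each of $t$ indices realizes any desired pattern. The common color thus contains every pattern. Hence every subset of a single $t$-set $T$ is realized.

Take a bisection $C$ of $T$, realized by $f$ and $f_0$. Let $P\ne C$ be a 2-clustering, and put $\Delta=\Delta_T(P,C)\ge2/t$. If the nonempty parts of $P$ contain $a_i$ and $b_i$ points from the two sides, its average cost under $f_0$ is
$$\frac{\|u-v\|^2}{t}\sum_i\frac{a_ib_i}{a_i+b_i}\ge\frac{\gamma^2}{8t}\sum_i\min(a_i,b_i)=\frac{\gamma^2\Delta}{16}.$$

Put $e(z)=\|f(z)\|^2-\|f_0(z)\|^2\in[-1,1]$. Expand the average costs in inner products. Up to a constant independent of $P$ and an error of at most $\zeta$, the costs of $P$ under $f$ and $f_0$ differ by $-\frac1t\sum_i\operatorname{avg}_{P_i}e$. This last term changes by $O(\Delta/t)$ between $C$ and $P$.

Under $f$, the cost of $P$ therefore exceeds that of $C$ by at least
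$$\gamma^2\Delta/16-O(\Delta/t)-2\zeta\ge\gamma^2\Delta/32.$$
So every bisection of $T$ is a $(\gamma^2/3200,1/100)$-unique solution. Since $t$ is arbitrarily large, this contradicts the hypothesis.

*Step 2: a bounded cover.*

For a $[-1,1]$-valued class and any probability measure, the $L_2$ covering number at scale $\alpha\in(0,1)$ is at most $(2/\alpha)^{c_1V}$. Here $V$ is the largest size of a $c_2\alpha$-shattered set, and $c_1,c_2$ are absolute constants [14]. By Step 1, the classes $G_{x,y}$ therefore have $L_1(X)$ covering numbers bounded independently of $x$, $y$ and $X$.

Take $N$ mappings that are $(\eta,\epsilon)$-unique on $X$ and whose clusterings have pairwise distances at least $2\epsilon$. Fix $x_0\in X$, and draw $r=\lceil16k/\eta\rceil$ independent items $x_1,\dots,x_r$.

For one of these mappings $f$, let cluster $i$ have mass $p_i$ and centroid $\mu_i$, and let $I_i$ index the drawn items in it. Let $\hat\mu_i$ be their mean image, or $f(x_0)$ if $I_i$ is empty. Then
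$$\mathbb E\sum_ip_i\|\hat\mu_i-\mu_i\|^2\le\sum_ip_i\,\mathbb E\frac4{|I_i|+1}\le\frac{4k}r\le\frac\eta4.$$
By Markov's inequality, one draw makes the centers $\hat\mu_i$ cost at most the optimum plus $\eta/2$ for at least $N/2$ of the mappings. Fix that draw and keep those mappings.

The nearest of these centers to $f(z)$ minimizes the score
$$s_i(z)=\|f(z)-\hat\mu_i\|^2-\|f(z)-f(x_0)\|^2=\|\hat\mu_i-f(x_0)\|^2-2\operatorname{avg}_{l\in I_i}g_l(z).$$
Here $g_l\in G_{x_0,x_l}$, and an empty average is zero. Record the sets $I_i$, round the constant terms, and cover each $G_{x_0,x_l}$. This divides the mappings into a number of groups bounded independently of $X$, with $\sum_i\|s_i-s_i'\|_{L_1(X)}<\eta/2$ inside each group.

Suppose that $f$ and $f'$ share a group. The partition minimizing the scores of $f$ then has excess cost less than $\eta$ under both mappings. By uniqueness, their optimal clusterings are less than $2\epsilon$ apart, a contradiction.

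Thus $N$ is bounded independently of $X$, and a maximal such family is a $2\epsilon$-cover. By Hoeffding's inequality, TERM on this cover loses at most a further $\epsilon$ with $O(\log(Nk!/\delta)/\epsilon^2)$ samples. ∎
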